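# Convergence of Distributed Quadratic Programming under Persistent Penalty Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting methods for quadratic programming (QP) increasingly choose their penalty parameters online, through heuristics or learned policies. Existing global guarantees require the penalty changes to be summable, or rely on strong convexity together with linearly independent constraints. This paper removes these requirements for **DistributedQP**, the consensus method of Saravanos et al. (2024). We prove convergence on every solvable convex QP, including degenerate and linear programs, when the parameters stay in a compact range and the penalty variation is bounded on each sufficiently long window of iterations. The penalties need not converge, and the relaxation parameter may change arbitrarily within its range. The window length is polynomial in a condition number of the problem matrices and is independent of the cost vector, the right-hand side and the initialization. With the same uniformity, the trajectory has finite length, the last iterate has an $O(1/k)$ optimality residual, and convergence is asymptotically linear. The proof uses a smoothed duality gap that does not involve the penalties. Counterexamples show that the window must depend on the matrices and that the order $1/k$ is optimal.

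## 1 Introduction

Quadratic programs in control, estimation and network optimization are often solved many times with the same matrices and different vectors. The alternating direction method of multipliers (ADMM) suits this setting and underlies the OSQP solver (Stellato et al., 2020). Its speed depends strongly on its penalty parameters, which are therefore commonly adapted during a run.

Saravanos et al. (2024) introduced DistributedQP, a consensus version of OSQP with separate penalties at each node, and DeepDistributedQP, in which learned feedback policies select them. Their Theorem 1 asserts convergence, without a rate, for strongly convex local costs, relaxation parameters in $[1,2)$, and penalties whose consecutive values agree as $k\to\infty$. Its proof uses summability of the relative penalty changes. Summability holds for eventually constant penalties, but does not follow when the changes merely tend to zero.

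This distinction matters because summability forces the adaptation to die out. One might instead try to offset each change against the contraction of the fixed-parameter method. However, ADMM can drift at a constant small speed for an arbitrarily long time (Boley, 2013), and a penalty change can undo the progress made in the usual weighted distance. Our approach is to measure progress during such a drift by a function that penalty changes do not affect.

**Contributions.** Our results are as follows.

- First, we prove that DistributedQP converges under a **variation budget that is renewed on every window**. No strong convexity, rank condition, uniqueness or strict complementarity is assumed. One window length serves all cost vectors, right-hand sides and initializations.
- Second, we establish **finite length, an $O(1/k)$ last-iterate bound and an asymptotic linear rate**, with constants that are uniform in the same sense.
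- Third, we derive **local safeguards for arbitrary learned policies**. In particular, it suffices that the penalty changes tend to zero, however slowly.
- Finally, we give **counterexamples** that delimit these guarantees. One shows that the original theorem needs the relaxation parameters to stay away from $2$.

## 2 Related Work

This section reviews the closest guarantees and the origins of the tools used below.

**ADMM with summable parameter changes.** Summability conditions appear in He et al. (2000), in the relaxed and consensus methods of Xu et al. (2017a,b), and in the Douglas–Rachford analyses of Lorenz and Tran-Dinh (2019) and Atenas et al. (2025a). Atenas et al. (2025b) obtain a linear rate under an error bound when the stepsizes themselves converge linearly. Lin et al. (2026) allow diagonal penalty and relaxation matrices, both with summable changes, and prove convergence of residuals and objective values. These works cover problem classes larger than QP. We use the structure of QP to dispense with summability.

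**ADMM with persistent parameter changes.** The closest result is Theorem 4.4 of Zaupa and Johansson (2026). It gives convergence of unrelaxed ADMM under bounded, sufficiently infrequent diagonal penalty updates. Their analysis covers strongly convex QPs with box constraints or a constraint matrix of full row rank, where the fixed-parameter iteration is a global contraction. They explicitly leave the rank-deficient case untreated. We treat that case, as well as singular Hessians and varying relaxation, for the DistributedQP splitting. This splitting differs from theirs in keeping a copy of the primal variable and using one-sided constraints. Our window condition is in the spirit of average dwell time for switched systems (Hespanha and Morse, 1999).

**Rates and merit functions.** For fixed parameters, He and Yuan (2015) proved monotonicity of the ADMM residual and an $O(1/\sqrt k)$ bound on its norm. This order is optimal over general convex problems (Chen et al., 2026). Lemma 1 below is a variable-penalty form of their monotonicity argument. Minimizing a complementarity gap over a polyhedron is classical (Cottle et al., 1992), and we use the envelope of Moreau (1965) of this problem. Other smooth merit functions for splitting methods include the Douglas–Rachford envelope (Patrinos et al., 2014), which depends on the stepsize, and the smoothed gap studied by Fercoq (2022). We also use the error bound of Hoffman (1952) and a classical sensitivity estimate (see Hager, 1979), which we reprove to track its constant.

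## 3 Distributed Quadratic Programming

### 3.1 Problem Formulation

We consider the consensus problem

$$
\min\ \sum_{i=1}^N \tfrac12 x_i^\top Q_ix_i+q_i^\top x_i
\quad\text{s.t.}\quad A_ix_i\le b_i,\quad x_i=G_iw,\quad i=1,\dots,N. \tag{1}
$$

Here $Q_i\succeq0$, and $G_i$ selects the components of $w\in\mathbb R^n$ held by node $i$. Every component is held by some node. Let $Q,A$ be the block-diagonal matrices with blocks $Q_i,A_i$, and let $G,q,b$ be obtained by stacking. Then $G^\top G\succeq I$. We write $m$ for the total number of inequalities and set

$$
P=G^\top QG,\qquad B=AG,\qquad c=G^\top q .
$$

Problem (1) amounts to minimizing $\frac12w^\top Pw+c^\top w$ subject to $Bw\le b$. Its set $\Xi^*$ of Karush–Kuhn–Tucker (KKT) points consists of all $\xi=(w,s,y,\lambda)$ with

$$
s=Bw\le b,\quad \lambda\ge0,\quad \lambda^\top(b-s)=0,\quad QGw+q+y+A^\top\lambda=0,\quad G^\top y=0 .
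$$

This set is nonempty exactly when (1) has a solution.

Norms are Euclidean or spectral, and $\|r\|_D^2=r^\top Dr$. For a matrix $L$, let $\chi(L)=\max\{1,\max_J\|L_J^+\|\}$, where $L_J$ ranges over the row submatrices and $L_J^+$ is the pseudoinverse. Our condition number is

$$
\chi=\chi(M),\qquad
M=\begin{bmatrix}B&0\\0&-I\\P&B^\top\\-P&-B^\top\end{bmatrix}. \tag{2}
$$

It is always finite and does not involve $q$ or $b$.

### 3.2 The DistributedQP Algorithm

We allow the penalties $\mu_i^k,\rho_i^k$ to be positive diagonal matrices. Multiples of the identity give the original method. From any $\xi^0=(w^0,s^0,y^0,\lambda^0)$, iteration $k$ has three steps.

1. **Local solves.** Each node solves
$$
(Q_i+\mu_i^k+A_i^\top\rho_i^kA_i)x_i^{k+1}=-q_i+\mu_i^kG_iw^k-y_i^k+A_i^\top(\rho_i^ks_i^k-\lambda_i^k). \tag{3}
$$
It then forms $\hat x_i=\alpha^kx_i^{k+1}+(1-\alpha^k)G_iw^k$ and $\hat z_i=\alpha^kA_ix_i^{k+1}+(1-\alpha^k)s_i^k$.

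2. **Projection and averaging.**
$$
s_i^{k+1}=\min\{b_i,\ \hat z_i+(\rho_i^k)^{-1}\lambda_i^k\},\qquad
w^{k+1}=\Big(\sum_iG_i^\top\mu_i^kG_i\Big)^{-1}\sum_iG_i^\top(\mu_i^k\hat x_i+y_i^k). \tag{4}
$$

3. **Dual updates.**
$$
\lambda_i^{k+1}=\lambda_i^k+\rho_i^k(\hat z_i-s_i^{k+1}),\qquad
y_i^{k+1}=y_i^k+\mu_i^k(\hat x_i-G_iw^{k+1}). \tag{5}
$$

These updates follow from the augmented Lagrangian in Appendix A of Saravanos et al. (2024). Their displayed linear system has $z_i$ where that Lagrangian gives $s_i^k$.

For $k\ge1$, the iterates satisfy

$$
s^k\le b,\qquad\lambda^k\ge0,\qquad(\lambda^k)^\top(b-s^k)=0,\qquad G^\top y^k=0 . \tag{6}
$$

The failure of $(w^k,\lambda^k)$ to be optimal is therefore measured by

$$
\mathrm{Res}_k=\|Bw^k-s^k\|+\|Pw^k+c+B^\top\lambda^k\| .
$$

### 3.3 Convergence Guarantees

Collect the penalties in $D_k=\operatorname{bdiag}(\mu_1^k,\dots,\mu_N^k,\rho_1^k,\dots,\rho_N^k)$ and define

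$$
\eta_k=\max_l\big|\log(D_{k+1})_{ll}-\log(D_k)_{ll}\big| .
$$

**Assumption 1 (Parameter range).** For all $k$, we have $\rho_{\min}I\preceq D_k\preceq\rho_{\max}I$ and $\alpha^k\in[\alpha_{\min},\alpha_{\max}]$, where $0<\rho_{\min}\le\rho_{\max}<\infty$ and $0<\alpha_{\min}\le\alpha_{\max}<2$.

**Assumption 2 (Budget $\Gamma$ per window of length $T$).** For all $j\ge0$, we have $\sum_{k=j}^{j+T-1}\eta_k\le\Gamma$.

The parameters may depend on the iterates in any way, and the changes of $\alpha^k$ are not restricted.

**Theorem 1 (Convergence under persistent adaptation).** *There is a constant $C_0$, depending only on the four bounds in Assumption 1 and on upper bounds for $\|Q\|,\|A\|,\|G\|$, with the following property. Let $\Gamma\ge0$, and let $T$ be an integer with*

$$
T\ \ge\ C_0\,\chi^{10}e^{7\Gamma}. \tag{7}
$$

*Then there are $K<\infty$ and $\gamma\in(0,1)$, depending only on $Q,A,G,\Gamma,T$ and those four bounds, such that the statements below hold for every $(q,b)$ for which (1) has a solution, every initialization, and all parameters satisfying Assumptions 1 and 2. Write $R_0=\operatorname{dist}(\xi^0,\Xi^*)$.*

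*(a) The iterates converge to some $\xi^\infty\in\Xi^*$, and*
$$\sum_{k\ge0}\|\xi^{k+1}-\xi^k\|\le KR_0 .$$

*(b) For all $k\ge1$, we have $\mathrm{Res}_k\le KR_0/k$. If $P\succ0$, in particular if all $Q_i\succ0$, then the unique solution $w^*$ also satisfies*
$$\|w^k-w^*\|\le KR_0/k .$$

*(c) The convergence is linear: $\limsup_{k\to\infty}\|\xi^k-\xi^\infty\|^{1/k}\le\gamma$.*

Appendix A contains the proof.

## 4 Guarantees for Learned Policies

Theorem 1 covers both frequent small updates and occasional large ones.

**Corollary 1 (Admissible adaptation rules).** *Suppose that (1) has a solution and Assumption 1 holds. The iterates converge linearly to a KKT point if one of the following conditions holds from some iteration onward.*

*(i) $\eta_k\le1/\lceil C_0e^7\chi^{10}\rceil$. This includes every schedule with $\eta_k\to0$.*

*(ii) The iterations at which $D_k$ changes are at least $C_0\chi^{10}(\rho_{\max}/\rho_{\min})^7$ apart.*

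*(iii) Each node changes its penalties at its own times, and the gaps between its successive changes tend to infinity.*

*Proof.* Take $\Gamma=1$, $\Gamma=\log(\rho_{\max}/\rho_{\min})$ and $\Gamma=N\log(\rho_{\max}/\rho_{\min})$, respectively. Let $T$ be the least integer satisfying (7). Assumption 2 holds for a tail of the run, and Theorem 1 applies to that tail. ∎

**A local safeguard.** Let a policy, such as that of DeepDistributedQP, propose a value $\tilde\rho^{k+1}\in[\rho_{\min},\rho_{\max}]$ for one penalty entry. The node applies

$$
\log\rho^{k+1}=\log\rho^k+\operatorname{clip}_{[-\varepsilon_k,\varepsilon_k]}\big(\log\tilde\rho^{k+1}-\log\rho^k\big),
$$

and treats all entries of $\rho_i$ and $\mu_i$ in this way. The relaxation parameter is only clipped to its range.

A sufficiently small constant $\varepsilon_k$ guarantees convergence for all network weights and all solvable instances with the given matrices. Any choice $\varepsilon_k\to0$, such as $1/\log(k+2)$, guarantees linear convergence on every solvable convex QP without knowledge of $\chi$. With either example, the penalties can still cross their entire range infinitely often. Finitely many initial layers can be left unrestricted.

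## 5 Limits of the Guarantees

### 5.1 Counterexamples

**Theorem 2 (Obstructions).** *Each of the following occurs with $N=n=1$ and $G=1$.*

*(a) For every $\Gamma>0$ and $T\ge1$, there is a solvable strongly convex problem and a run with $\alpha^k=1$, penalties in $[1,e^\Gamma]$ and Assumption 2 satisfied, for which $w^k$ does not converge. Moreover, the exponent $10$ in (7) cannot be replaced by a number below $1$.*

*(b) On a fixed strongly convex problem, convergence to $w^*$ can fail with constant penalties and $\alpha^k\in[1,2)$. It can also fail with $\alpha^k=1$ and unbounded penalties satisfying $\eta_k\to0$.*

*(c) There are fixed $Q\succ0$, $A$ and $q$ such that, for every $k\ge1$, some $b$ and some initialization give $|w^k-w^*|\ge R_0/(4k)>0$ with all parameters equal to $1$.*

The constructions are in Appendix B. The first example in (b) meets the hypotheses of Theorem 1 of Saravanos et al. (2024), so that statement needs a further restriction such as $\sup_k\alpha^k<2$. Part (c) shows that the order in Theorem 1(b) is optimal. It also shows that no bound of the form $KR_0\gamma^k$ holds uniformly in $b$.

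### 5.2 Discussion

**Limitations.** The best exponent of $\chi$ in (7) lies between $1$ and $10$, and we do not determine it. The constant $K$ comes from a count of active sets and can be doubly exponential in $n+m$. Theorem 1(b) thus identifies the order in $k$ but is not a practical iteration estimate. The analysis assumes exact local solves and a relaxation parameter shared by all nodes.

## 6 Conclusion and Future Work

DistributedQP converges on all solvable convex QPs even when its penalties never settle, provided that they stay in a compact range and move slowly enough on each window. The admissible speed and the rate constants do not depend on the vectors of the instance. Natural next questions are the sharp dependence on $\chi$, inexact local solves, and network classes for which the constants are independent of the number of nodes.

## Appendix A. Proof of the Convergence Guarantees

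### A.1 Sketch of Proof

**Constants.** The letter $C$ denotes positive constants with the same dependence as $C_0$, and $O(t)$ denotes a quantity of norm at most $Ct$. The letter $K$ denotes constants that may also depend on $Q,A,G,\Gamma,T$. Both may change from line to line. Neither depends on $q$, $b$, the initialization or the particular parameter sequence. Assumption 1 gives $\eta_k\le C$ and $\|D_{k+1}-D_k\|\le C\eta_k$.

**Compact form.** We write $\Delta f^k=f^{k+1}-f^k$ for any sequence. Define

$$
E=\begin{bmatrix}I\\A\end{bmatrix},\quad v^k=(Gw^k,s^k),\quad p^k=(y^k,\lambda^k),\quad \mathcal C=\operatorname{range}(G)\times\{s:s\le b\},
$$

$$
r^k=Ex^{k+1}-v^k,\qquad r_k=\|r^k\|,\qquad W_k=\|r^k\|_{D_k}^2 .
$$

By (4), $v^{k+1}$ is the $D_k$-projection of $v^k+\alpha^kr^k+D_k^{-1}p^k$ onto $\mathcal C$. With $N_{\mathcal C}$ denoting the normal cone, (3)–(5) become

$$
Qx^{k+1}+q+E^\top(p^k+D_kr^k)=0, \tag{8}
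$$

$$
\Delta v^k+D_k^{-1}\Delta p^k=\alpha^kr^k,\qquad p^{k+1}\in N_{\mathcal C}(v^{k+1}). \tag{9}
$$

The inclusion gives (6). By monotonicity of the normal cone, it also gives

$$
\langle\Delta v^k,\Delta p^k\rangle\ge0\qquad(k\ge1). \tag{10}
$$

**The smoothed gap.** For $u=(w,\lambda)$, set

$$
h(u)=\tfrac12u^\top Hu+a^\top u,\qquad H=\operatorname{bdiag}(2P,0),\qquad a=(c,b),\qquad d=(b,0,-c,c).
$$

The system $Mu\le d$ says that $Bw\le b$, $\lambda\ge0$ and $Pw+c+B^\top\lambda=0$. On this nonempty polyhedron, $h(u)=\lambda^\top(b-Bw)\ge0$. Define

$$
\Phi(u)=\min_{Mu'\le d}\ h(u')+\tfrac12\|u'-u\|^2. \tag{11}
$$

As a Moreau envelope, $\Phi$ is convex and differentiable, with $\nabla\Phi(u)=u-\hat u$, where $\hat u$ is the minimizer in (11). It is nonnegative and vanishes at optimal primal-dual pairs. We write

$$
u^k=(w^k,\lambda^k),\qquad\Phi_k=\Phi(u^k),\qquad\delta^k=\Delta u^k/\alpha^k,
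$$

$$
\beta_k=\|\Delta r^k\|+\|Q(x^{k+2}-x^{k+1})\|+\eta_kr_k .
$$

The proof has three stages.

- Lemmas 1 and 2 show that $\beta_k$ controls the bending of the trajectory, and that bending dissipates $W_k$.
- Lemmas 3–6 show that $\Phi$ decreases where the trajectory is nearly straight. A nearly feasible straight path must run almost parallel to every constraint that is nearly active at its midpoint.
- Lemma 7 shows that the residual can stall only near a bounded number of levels. This yields the rates.

### A.2 Necessary Lemmas

Assumption 1 is in force throughout.

**Lemma 1 (Residual dissipation).** *For $k\ge1$,*

$$
W_{k+1}\le e^{3\eta_k}W_k, \tag{12}
$$

$$
W_{k+1}+\beta_k^2/C\le(1+C\eta_k)W_k. \tag{13}
$$

*Proof.* Write $D=D_k$, $D_+=D_{k+1}$, $\alpha=\alpha^k$ and $\eta=\eta_k$. Let $\tilde x$ be the next local solution computed with the old penalties:

$$
Q\tilde x+q+E^\top(p^{k+1}+D\tilde r)=0,\qquad\tilde r=E\tilde x-v^{k+1}.
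$$

Put $\phi=\tilde x-x^{k+1}$ and $\sigma=\tilde r-r^k$. Then $E\phi=\Delta v^k+\sigma$, and (8) gives $Q\phi+E^\top(\Delta p^k+D\sigma)=0$. Taking the inner product with $\phi$ and using (9),

$$
\phi^\top Q\phi+\langle\Delta v^k,\Delta p^k\rangle+\alpha\langle\sigma,Dr^k\rangle+\|\sigma\|_D^2=0 .
$$

Expanding $\|r^k+\sigma\|_D^2$ and using (10), we obtain

$$
\|\tilde r\|_D^2+\Big(\frac2\alpha-1\Big)\|\sigma\|_D^2+\frac2\alpha\phi^\top Q\phi\le W_k. \tag{14}
$$

Next put $\psi=x^{k+2}-\tilde x$, so that $E\psi=r^{k+1}-\tilde r$. Equation (8) at $k+1$ gives

$$
Q\psi+E^\top\big(D_+E\psi+(D_+-D)\tilde r\big)=0 .
$$

Taking the inner product with $\psi$ yields

$$
\|E\psi\|_{D_+}\le\|(D_+-D)\tilde r\|_{D_+^{-1}}\le(e^{\eta/2}-e^{-\eta/2})\|\tilde r\|_D. \tag{15}
$$

Hence

$$
W_{k+1}^{1/2}\le(2e^{\eta/2}-e^{-\eta/2})\|\tilde r\|_D\le e^{3\eta/2}\|\tilde r\|_D .
$$

Together with (14), this proves (12) and the bound $W_{k+1}\le\|\tilde r\|_D^2+C\eta W_k$.

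By (15), $\|\psi\|\le\|E\psi\|\le C\eta r_k$, so $\beta_k\le\|\sigma\|+\|Q\phi\|+C\eta r_k$. Since $\|Q\phi\|^2\le\|Q\|\,\phi^\top Q\phi$ and $\eta^2\le C\eta$, inequality (14) gives

$$
\beta_k^2\le C(W_k-\|\tilde r\|_D^2)+C\eta W_k .
$$

Combining this with the last bound on $W_{k+1}$ proves (13). ∎

**Lemma 2 (Changes of direction).** *For $k\ge1$,*

$$
\|\Delta\xi^k\|+\|\delta^k\|\le Cr_k, \tag{16}
$$

$$
\|QG\Delta w^k\|+\|E^\top\Delta p^k\|\le C\beta_k, \tag{17}
$$

$$
\|\delta^{k+1}-\delta^k\|\le C(\beta_k+\beta_{k+1}). \tag{18}
$$

*Proof.* By (9) and (10),

$$
\|\Delta v^k\|_{D_k}^2+\|\Delta p^k\|_{D_k^{-1}}^2\le(\alpha^k)^2W_k .
$$

Since $G^\top G\succeq I$, this proves (16). The definition of $r^k$ and (8) give

$$
\Delta v^k=E(x^{k+2}-x^{k+1})-\Delta r^k,
$$

$$
E^\top\Delta p^k=-Q(x^{k+2}-x^{k+1})-E^\top(D_{k+1}r^{k+1}-D_kr^k).
$$

Multiplying the first block of the first identity by $Q$ bounds $QG\Delta w^k$. The second identity bounds $E^\top\Delta p^k$. This proves (17).

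Let $\Pi(D)=E(E^\top DE)^{-1}E^\top D$, so that $\Pi(D)E=E$. Note that $E^\top DE\succeq\rho_{\min}I$ on the parameter range. By (9) and (17),

$$
\Delta v^k-\alpha^k\Pi(D_k)r^k=-(I-\Pi(D_k))\Delta r^k-E(E^\top D_kE)^{-1}E^\top\Delta p^k=O(\beta_k).
$$

Using (9) once more,

$$
\Delta v^k/\alpha^k=\Pi(D_k)r^k+O(\beta_k),\qquad
\Delta p^k/\alpha^k=D_k(I-\Pi(D_k))r^k+O(\beta_k).
$$

On the parameter range, $\Pi(D)$ and $D(I-\Pi(D))$ are bounded by $C$ and are $C$-Lipschitz in $D$. The leading terms therefore change by $O(\|\Delta r^k\|+\eta_kr_k)=O(\beta_k)$ from $k$ to $k+1$. Finally, $\delta^k$ is the image of $(\Delta v^k,\Delta p^k)/\alpha^k$ under a fixed linear map of norm at most $1$. This proves (18). ∎

**Lemma 3 (Sensitivity).** *Let $S\succeq I$, and let $z(f,g)$ minimize $\frac12z^\top Sz+f^\top z$ subject to $Lz\le g$. If both problems are feasible, then*

$$
\|z(f,g)-z(f',g')\|\le\|f-f'\|+(1+\|S\|)\,\chi(L)\,\|g-g'\| .
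$$

*Proof.* All problems on the segment joining $(f,g)$ to $(f',g')$ are feasible. For a set $J$ of rows, consider the points of the segment at which the KKT system has a solution with all rows of $J$ active and a multiplier supported in $J$. These points form a projection of a polyhedron, hence a closed interval, possibly empty. Finitely many such intervals cover the segment, so it suffices to prove the bound on each.

The differences between two points of one interval satisfy

$$
S\Delta z+\Delta f\in\operatorname{range}(L_J^\top),\qquad L_J\Delta z=\Delta g_J .
$$

Let $z_0=L_J^+\Delta g_J$. Then $\Delta z-z_0\in\ker L_J$, and so

$$
\|\Delta z-z_0\|^2\le\langle S(\Delta z-z_0),\Delta z-z_0\rangle=-\langle Sz_0+\Delta f,\Delta z-z_0\rangle .
$$

Thus $\|\Delta z\|\le\|\Delta f\|+(1+\|S\|)\|z_0\|$, and $\|z_0\|\le\chi(L)\|\Delta g\|$. ∎

**Lemma 4 (Approximate optimality for the gap).** *For $k\ge1$, there are vectors $e^k,d^k,\nu^k$ such that*

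$$
Mu^k\le d^k,\quad\nu^k\ge0,\quad\langle\nu^k,d^k-Mu^k\rangle=0,\quad e^k=Hu^k+a+M^\top\nu^k, \tag{19}
$$

$$
\mathrm{Res}_k+\|e^k\|+\|d^k-d\|\le Cr_k,\qquad\|\nabla\Phi(u^k)\|\le C\chi r_k, \tag{20}
$$

$$
\langle e^k,\delta^k\rangle\le-W_k+Cr_k\beta_k. \tag{21}
$$

*Proof.* Let $e_p^k=Bw^k-s^k$ and $e_d^k=Pw^k+c+B^\top\lambda^k$. Split $w^k=w_+^k-w_-^k$ into positive and negative parts, and set

$$
e^k=(e_d^k,-e_p^k),\qquad d^k=d+(e_p^k,0,e_d^k,-e_d^k),\qquad\nu^k=(\lambda^k,\ b-s^k,\ w_-^k,\ w_+^k).
$$

Then

$$
d^k-Mu^k=(b-s^k,\lambda^k,0,0),\qquad M^\top\nu^k=(B^\top\lambda^k-Pw^k,\ s^k-b-Bw^k),
$$

so (19) follows from (6).

Let $F=[-A\ \ I]$, and let $r_x^k=x^{k+1}-Gw^k$ be the first block of $r^k$. From $FE=0$, (8) and $G^\top y^k=0$, we get

$$
e_p^k=Fr^k,\qquad e_d^k=-G^\top Qr_x^k-G^\top E^\top D_kr^k .
$$

This proves the first part of (20).

Now apply Lemma 3 with $S=H+I$ and $L=M$. The minimizer in (11) at $u^k$ is $z(a-u^k,d)$. By (19), $u^k=z(a-u^k-e^k,d^k)$. Their difference has norm $\|\nabla\Phi(u^k)\|$, which gives the second part of (20).

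For (21), note the identities

$$
EG\Delta w^k=\Delta v^k+(0,F\Delta r^k),\qquad F^\top\Delta\lambda^k=\Delta p^k-(E^\top\Delta p^k,0).
$$

Together with (17) and (9), they give

$$
\begin{aligned}
\langle e^k,\Delta u^k\rangle
&=-\langle r_x^k,QG\Delta w^k\rangle-\langle D_kr^k,EG\Delta w^k\rangle-\langle r^k,F^\top\Delta\lambda^k\rangle\\
&=-\langle r^k,D_k\Delta v^k+\Delta p^k\rangle+O(r_k\beta_k)\\
&=-\alpha^kW_k+O(r_k\beta_k).
\end{aligned}
$$

Dividing by $\alpha^k$ completes the proof. ∎

**Lemma 5 (Descent of the smoothed gap).** *There is an integer $1\le\ell\le C\chi^3$, independent of $q$, $b$ and the run, such that for all $k\ge\ell+1$,*

$$
\Phi_k-\Phi_{k-1}\le-\frac{\alpha_{\min}}2W_k+C\chi^4\omega_k^2,\qquad\text{where }\ \omega_k=\sum_{j=k-\ell}^{k+\ell}\beta_j. \tag{22}
$$

*Proof.* We fix $\ell$ at the end. The constants before that point do not depend on it. By (18) and the definition of $\beta_j$,

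$$
r_j\le r_k+\omega_k,\qquad\|\delta^j-\delta^k\|\le C\omega_k\qquad(|j-k|\le\ell). \tag{23}
$$

Let $\hat u$ be the minimizer in (11) at $u^k$, with multiplier $\hat\nu\ge0$. Then

$$
g:=\nabla\Phi(u^k)=u^k-\hat u=H\hat u+a+M^\top\hat\nu .
$$

Let $J$ be the union of the supports of $\hat\nu$ and $\nu^k$. For $l\in J$, complementarity shows that $(d-Mu^k)_l$ equals $-(Mg)_l$ or $(d-d^k)_l$. Since $\|M\|\le C$, (20) gives

$$
\|(d-Mu^k)_J\|\le C\chi r_k .
$$

We next bound $M_J\delta^k$ by looking $\ell$ iterations forward and backward. By (23),

$$
u^{k\pm\ell}=u^k\pm\sigma_\pm\delta^k+O(\ell\omega_k),
$$

where each $\sigma_\pm\ge\ell\alpha_{\min}$ is a sum of $\ell$ relaxation parameters. The inequalities $Mu^{k\pm\ell}\le d^{k\pm\ell}$ give, componentwise,

$$
\pm\sigma_\pm M_J\delta^k\le(d-Mu^k)_J+(d^{k\pm\ell}-d)_J+O(\ell\omega_k).
$$

By (20) and (23), both right-hand sides have norm at most $C(\chi r_k+\ell\omega_k)$. The two signs bound the positive and negative parts of $M_J\delta^k$. Therefore

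$$
\|M_J\delta^k\|\le C(\chi r_k/\ell+\omega_k). \tag{24}
$$

Subtracting the last equation of (19) from the expression for $g$ gives

$$
g=e^k-Hg+f,\qquad f=M^\top(\hat\nu-\nu^k)\in\operatorname{range}(M_J^\top).
$$

In particular, $\|f\|\le C\chi r_k$ by (20). Since $M_J^+M_J$ is the orthogonal projector onto $\operatorname{range}(M_J^\top)$,

$$
|\langle f,\delta^k\rangle|=|\langle f,M_J^+M_J\delta^k\rangle|\le C\chi^2r_k\|M_J\delta^k\| .
$$

By (17), $\|H\delta^k\|\le C\beta_k$, so $|\langle Hg,\delta^k\rangle|\le C\chi r_k\omega_k$. By (23), $|\langle g,\delta^{k-1}-\delta^k\rangle|\le C\chi r_k\omega_k$. Combining these estimates with (21) and (24), we obtain

$$
\langle g,\delta^{k-1}\rangle\le-W_k+\frac{C_1\chi^3}{\ell}W_k+C_1\chi^2r_k\omega_k
$$

for a constant $C_1\ge1$ of the same type as $C$.

Choose $\ell=\lceil4C_1\chi^3\rceil$. By Young's inequality, the last term is at most $W_k/4+C\chi^4\omega_k^2$. Convexity gives $\Phi_k-\Phi_{k-1}\le\alpha^{k-1}\langle g,\delta^{k-1}\rangle$, and (22) follows. ∎

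**Lemma 6 (Descent over arbitrary intervals).** *If $C_0$ is large enough, then Assumption 2 and (7) imply, for all $1\le\tau\le t$,*

$$
\Phi_t+\frac{\alpha_{\min}}4\sum_{k=\tau}^tW_k\le\Phi_\tau+KW_\tau. \tag{25}
$$

*Proof.* Take $C_0$ large enough that $T\ge\ell$. By (12) and Assumption 2,

$$
W_j\le e^{6\Gamma}W_i\qquad(1\le i\le j\le i+2T). \tag{26}
$$

Convexity, (16) and (20) give $\Phi_k-\Phi_{k-1}\le C\chi r_kr_{k-1}$ for $k\ge2$. By (26), the indices below $\tau+\ell$ therefore contribute at most $KW_\tau$, both to the increase of $\Phi$ and to $\sum W_k$. This proves (25) when $t<\tau+\ell$.

For $t\ge\tau+\ell$, the Cauchy–Schwarz inequality and the sum of (13) give

$$
\sum_{k=\tau+\ell}^t\omega_k^2\le(2\ell+1)^2\sum_{j=\tau}^{t+\ell}\beta_j^2\le C\chi^6\Big(W_\tau+\sum_{j=\tau}^{t+\ell}\eta_jW_j\Big).
$$

Summing (22) over $\tau+\ell\le k\le t$, we obtain

$$
\Phi_t+\frac{\alpha_{\min}}2\sum_{k=\tau}^tW_k\le\Phi_\tau+KW_\tau+C_2\chi^{10}\sum_{j=\tau}^{t+\ell}\eta_jW_j, \tag{27}
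$$

with $C_2$ of the same type as $C$.

In the last sum, the terms with $j<\tau+2T$ total at most $2\Gamma e^{6\Gamma}W_\tau$. For each remaining $j$, (26) gives

$$
W_j\le\frac{e^{6\Gamma}}T\sum_{i=j-2T}^{j-T-1}W_i .
$$

All these indices $i$ lie in $[\tau,t]$, because $T\ge\ell$. A given $i$ occurs for at most $T$ consecutive values of $j$, whose $\eta_j$ sum to at most $\Gamma$. Hence

$$
\sum_{j=\tau}^{t+\ell}\eta_jW_j\le2\Gamma e^{6\Gamma}W_\tau+\frac{\Gamma e^{6\Gamma}}T\sum_{i=\tau}^tW_i .
$$

If $C_0\ge4C_2/\alpha_{\min}$, then (7) gives $C_2\chi^{10}\Gamma e^{6\Gamma}/T\le\alpha_{\min}/4$. Substituting in (27) proves (25). ∎

The last lemma uses Hoffman's bound (1952): for every matrix $L$ there is a constant $c_L$ such that

$$
\operatorname{dist}(z,\{z':Lz'\le f\})\le c_L\|(Lz-f)_+\|
$$

for all $z$ and all $f$ for which the set is nonempty.

**Lemma 7 (Finitely many levels).** *Under the hypotheses of Lemma 6, there are a constant $K_1\ge1$ of the same type as $K$ and a set $\mathcal L\subset[0,\infty)$ with at most $4^{n+m}$ elements, with the following property. For each $\tau\ge1$, some $\kappa\in\mathcal L$ satisfies $\kappa\le K_1r_\tau$ and*

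$$
\sum_{k=\tau}^tr_k^2\le K_1\big(r_\tau^2+(t-\tau+1)\kappa^2\big)\qquad\text{for all }t\ge\tau. \tag{28}
$$

*The set $\mathcal L$ may depend on $(q,b)$.*

*Proof.* For a subset $J$ of the $2(n+m)$ rows of $M$, consider the following system in $(\bar u,\bar\nu)$:

$$
M\bar u\le d,\qquad M_J\bar u=d_J,\qquad\bar\nu\ge0,\qquad H\bar u+a+M_J^\top\bar\nu=g. \tag{29}
$$

The vectors $g$ for which it is solvable form a polyhedron. When this polyhedron is nonempty, let $g_J$ be its element of least norm. Let $\mathcal L$ be the set of the numbers $\|g_J\|$.

Fix $\tau$ and put $g=\nabla\Phi(u^\tau)$. The minimizer $\hat u=u^\tau-g$ in (11), together with its multiplier, solves (29) for some $J$. Hence $\kappa:=\|g_J\|\le\|g\|\le Kr_\tau$.

The coefficient matrix of (29) depends only on $M$, $H$ and $J$. By Hoffman's bound, the system with $g_J$ in place of $g$ has a solution satisfying

$$
\|\bar u-\hat u\|\le K\|g-g_J\|\le Kr_\tau .
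$$

Set $u'=\bar u+g_J$. System (29) shows that $\bar u$ is the minimizer in (11) at $u'$. Thus $\nabla\Phi(u')=g_J$, and $\|u'-u^\tau\|\le Kr_\tau$. By convexity at $u^\tau$ and at $u'$, and by (16),

$$
\Phi_\tau-\Phi_t\le\langle g,u^\tau-u'\rangle+\langle g_J,u'-u^t\rangle\le Kr_\tau^2+K\kappa\sum_{k=\tau}^tr_k .
$$

Inserting this into (25) gives

$$
\sum_{k=\tau}^tr_k^2\le Kr_\tau^2+K\kappa\sum_{k=\tau}^tr_k .
$$

The inequality $K\kappa r_k\le\frac12r_k^2+\frac12K^2\kappa^2$ now yields (28). ∎

### A.3 Proof of Theorem 1

Let $\xi^*$ be the point of $\Xi^*$ nearest to $\xi^0$, and let $u^*$ be its $(w,\lambda)$ part. For any admissible parameter values, one iteration is a $C$-Lipschitz map that fixes $\xi^*$. Likewise, $r^1$ is a $C$-Lipschitz function of $\xi^1$ that vanishes at $\xi^*$. Hence

$$
\|\Delta\xi^0\|\le CR_0,\qquad R:=\|u^1-u^*\|+r_1\le CR_0 .
$$

Since $\Phi(u^*)=0$, convexity and (20) give $\Phi_\tau\le Kr_\tau\|u^\tau-u^*\|$. Since $\Phi\ge0$, Lemma 6 implies

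$$
\sum_{k\ge\tau}r_k^2\le Kr_\tau\big(\|u^\tau-u^*\|+r_\tau\big). \tag{30}
$$

In particular, $r_k\to0$. By (12), there is a constant $\Lambda\ge2$, depending only on $\rho_{\max}/\rho_{\min}$, such that $r_{k+1}\le\Lambda r_k$ for $k\ge1$. A zero residual therefore stays zero.

**Step 1: Contraction away from the levels.** Set

$$
\theta=\frac1{\Lambda\sqrt{2K_1}},\qquad n_0=\lceil2K_1\Lambda^2\rceil,\qquad U=\bigcup_{\kappa\in\mathcal L,\ \kappa>0}[\kappa/K_1,\ \kappa/\theta].
$$

If $r_\tau\notin U$, the level in Lemma 7 satisfies $\kappa\le\theta r_\tau$. Then (28) gives

$$
\sum_{k=\tau}^{\tau+n_0-1}r_k^2\le n_0\,r_\tau^2/\Lambda^2. \tag{31}
$$

So at least one of these $n_0$ residuals is at most $r_\tau/\Lambda$, and all are at most $\sqrt{n_0}\,r_\tau/\Lambda$.

For any $x>0$, the set $U$ meets at most

$$
n_1=\big\lceil4^{n+m}\big(2+\log_\Lambda(K_1/\theta)\big)\big\rceil
$$

of the intervals $(\Lambda^ix,\Lambda^{i+1}x]$, $i\in\mathbb Z$. Although $U$ depends on $(q,b)$, the integers $n_0$ and $n_1$ do not.

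**Step 2: Finite length.** Put $\tau_0=1$. While $r_{\tau_j}>0$, let $\tau_{j+1}$ be the first $k>\tau_j$ with $r_k\le r_{\tau_j}/\Lambda$. Call $[\tau_j,\tau_{j+1})$ phase $j$, and call it *slow* if $r_{\tau_j}\in U$. The positive numbers $r_{\tau_j}$ lie in distinct intervals $(\Lambda^i,\Lambda^{i+1}]$, so at most $n_1$ phases are slow.

Let $L_j$ be the sum of $r_k$ over phase $j$, and let $S_j=R+\sum_{i<j}L_i$. Within phase $j$ we have $r_k>r_{\tau_j}/\Lambda$. By (30) and (16), every phase satisfies

$$
L_j\le\frac{\Lambda}{r_{\tau_j}}\sum_{k\ge\tau_j}r_k^2\le K\big(\|u^{\tau_j}-u^*\|+r_{\tau_j}\big)\le K_2S_j,
$$

with $K_2$ of the same type as $K$. If the phase is not slow, (31) shows that it lasts fewer than $n_0$ iterations and that $L_j\le n_0r_{\tau_j}\le n_0\Lambda^{-j}R$.

Thus a slow phase multiplies $S_j$ by at most $1+K_2$, and the other phases add at most $2n_0R$ in total. It follows that

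$$
\sum_{k\ge1}r_k\le(1+K_2)^{n_1}(1+2n_0)R\le KR_0. \tag{32}
$$

By (16), the trajectory has length at most $KR_0$, so it converges. Since $r^k\to0$, we have $x^{k+1}-Gw^k\to0$ and $Bw^k-s^k\to0$. Passing to the limit in (6) and (8) shows that $\xi^\infty\in\Xi^*$. This proves (a).

**Step 3: The last iterate.** We claim that

$$
r_t\le\sqrt{n_0}\,\Lambda^{n_1}r_\tau\qquad(1\le\tau\le t). \tag{33}
$$

We may assume $r_\tau>0$. For some $i\in\{0,\dots,n_1\}$, the interval $(x,\Lambda x]$ with $x=\Lambda^ir_\tau$ is disjoint from $U$. If $r_t\le x$, the claim holds.

Otherwise, choose $k\in(\tau,t]$ with $r_{k-1}\le x$ and $r_k,\dots,r_t>x$. Then $r_k\in(x,\Lambda x]$, so (31) applies at $k$. Some residual with index in $[k,k+n_0)$ is at most $r_k/\Lambda\le x$, which forces $t<k+n_0$. Now (31) gives $r_t\le\sqrt{n_0}\,r_k/\Lambda\le\sqrt{n_0}\,x$. This proves (33).

Summing (33) over $\tau=1,\dots,t$ and using (32) gives $t\,r_t\le KR_0$. By (20), $\mathrm{Res}_t\le KR_0/t$.

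By (6), $w^t$ minimizes $\frac12w^\top Pw+(c-e_d^t)^\top w$ subject to $Bw\le b+e_p^t$. If $P\succ0$, Lemma 3 with $S=P/\lambda_{\min}(P)$ and $L=B$ gives $\|w^t-w^*\|\le K\,\mathrm{Res}_t$. This proves (b).

**Step 4: The linear rate.** If some $r_k$ with $k\ge1$ is zero, the iterates are constant from then on. Otherwise, every phase after the last slow one lasts fewer than $n_0$ iterations. During such a phase, $r_k\le\sqrt{n_0}\,\Lambda^{-j}r_1$ by (31). Hence $\limsup_kr_k^{1/k}\le\Lambda^{-1/n_0}$. Since $\|\xi^k-\xi^\infty\|\le C\sum_{j\ge k}r_j$, part (c) holds with $\gamma=\Lambda^{-1/n_0}$. ∎

## Appendix B. Proof of Theorem 2

In all examples $y^0=0$, so $y^k=0$ for every $k$.

**Part (a).** Choose an integer $L\ge\max\{T,2\}$, and put $\varphi=\pi/(2L)$, $a=\tan\varphi$ and $\sigma=\cos^L\varphi$. Since $1>\sigma^2\ge1-\pi^2/(4L)$, we can take $L$ large enough that $e^\Gamma\sigma^2>1$. For $\epsilon\ge0$, consider

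$$
\min\ \tfrac\epsilon2w^2-aw\quad\text{s.t.}\quad aw\le0 .
$$

Its solution is $w^*=0$, with multiplier $\lambda^*=1$. Take $\alpha^k=1$, $\mu^k=\rho^k$ and $s^0=0$, and write $l=\lambda-1$. As long as the updated multiplier is positive, $s$ stays zero and one iteration is the linear map $S_{\rho,\epsilon}$ given by

$$
w^+=\frac{\rho w-al}{\epsilon+\rho(1+a^2)},\qquad l^+=l+\rho aw^+. \tag{34}
$$

For $\epsilon=0$, this map multiplies the complex number $w+\mathrm il/\rho$ by

$$
\frac{1+\mathrm ia}{1+a^2}=e^{\mathrm i\varphi}\cos\varphi .
$$

Hence $S_{\rho,0}^L(w,l)=\sigma(-l/\rho,\ \rho w)$.

Alternate $L$ iterations with penalty $\kappa\in[1,e^\Gamma]$ and $L$ iterations with penalty $1$. This schedule satisfies Assumption 2. For $\epsilon=0$, its period map is

$$
S_{1,0}^LS_{\kappa,0}^L=-\sigma^2\operatorname{diag}(\kappa,1/\kappa).
$$

Thus, at $\epsilon=0$, the determinant $\det(I+S_{1,\epsilon}^LS_{\kappa,\epsilon}^L)$ is positive for $\kappa=1$ and negative for $\kappa=e^\Gamma$. By continuity, the same signs hold for small $\epsilon>0$. For each sufficiently small $\epsilon\ge0$, some $\kappa\in(1,e^\Gamma)$ therefore gives the period map the eigenvalue $-1$.

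Start at a corresponding eigenvector, scaled so that $|l^k|<1$ along its $4L$-periodic orbit. Then (34) is valid at every iteration, and $w^{k+2L}=-w^k$. If $w^k$ converged, it would vanish identically. Equation (34) would then force $l^k=0$, contradicting the choice of a nonzero eigenvector. Taking $\epsilon>0$ proves the first statement.

For the second, take $\epsilon=0$, $\Gamma=1$ and $L=T\ge4$, which is allowed because $e(1-\pi^2/16)>1$. The norms of $Q,A,G$ are at most $1$. The rows of $M$ are $(a,0)$, $(0,-1)$ and $\pm(0,a)$, so $\chi=1/a\le T$. If the exponent in (7) were below $1$, these nonconvergent runs would satisfy (7) for large $T$.

**Part (b).** Consider $\min\frac12w^2$ subject to $w\le2$, with $w^0=1$ and $\lambda^0=0$. Put $t_k=1-(k+2)^{-2}$, so that $\prod_{k\ge0}t_k=\frac12$.

First take $\mu^k=\rho^k=1$, $\alpha^k=1+t_k$ and $s^0=-1$. By induction, $\lambda^k=0$, $x^{k+1}=(w^k+s^k)/3=0$ and

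$$
(w^{k+1},s^{k+1})=-t_k(w^k,s^k).
$$

So $w^k$ alternates in sign and $|w^k|\to\frac12$.

Next take $\alpha^k=1$, $\mu^k=\rho^k=((k+2)^2-1)/2$ and $s^0=1$. Then $\eta_k\to0$, $\lambda^k=0$ and $w^{k+1}=s^{k+1}=t_kw^k$. So $w^k\to\frac12$, whereas $w^*=0$.

**Part (c).** Fix $k\ge1$, let $\delta=1/k$, and consider

$$
\min\ \tfrac12w^2-2w\quad\text{s.t.}\quad w\le0,\quad w\le2\delta .
$$

Its unique KKT point has $w^*=y^*=0$, $s^*=(0,0)$ and $\lambda^*=(2,0)$. Start from $w^0=\delta$, $s^0=(0,2\delta)$ and $\lambda^0=(1-\delta,1)$. Then $R_0^2=5\delta^2+(1+\delta)^2+1\le10$.

With all parameters equal to $1$, update (3) reads

$$
4x^{j+1}=2+w^j+s_1^j+s_2^j-\lambda_1^j-\lambda_2^j .
$$

By induction, for $0\le j\le k$,

$$
w^j=\delta,\qquad s^j=(0,2\delta),\qquad\lambda^j=(1-\delta+j\delta,\ 1-j\delta).
$$

Therefore $|w^k-w^*|=1/k\ge R_0/(4k)$. ∎
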